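# RECOVERING DYNAMIC TRUST FROM BEHAVIOR: COMPLETENESS DOES NOT IDENTIFY A CONTINUOUS LATENT STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adherence-aware decision systems infer a human's latent trust from accepted and rejected recommendations. With finitely many trust levels, rank conditions guarantee that such data determine the trust dynamics. For continuous latent states, the standard substitute is completeness, that is, injectivity of conditional-distribution operators. We prove that completeness is not sufficient. Arbitrarily close to any positive smooth transition densities, we construct pairs of analytic, complete models that have different trust distributions but generate the same data under every recommendation policy. This holds even when each response comes with an unbiased self-report whose noise law is unknown. An explicit static example shows that the identification theorem of Hu & Schennach (2008) is false as stated, and we give two added conditions, either of which restores identification in our setting. We then show that accept/reject data alone identify continuous trust dynamics within two nonparametric classes: those whose stationary fallback dynamics are reversible and injective (with a coverage condition), and those in which fallback leaves trust unchanged with probability at least some $\alpha>1/2$. In the second class, under uniform mixing, the minimax Wasserstein error for the fallback dynamics after $T$ responses is of order $1/\log T$.

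## 1 INTRODUCTION

When a human may override an algorithm, the value of a recommendation depends on whether it will be followed (Grand-Clément & Pauphilet, 2026). The willingness to follow advice changes with experience. Trust-aware methods therefore treat it as a latent Markov state, estimate its dynamics, and plan against the estimate (Chen et al., 2020; Anonymous, 2026). The estimate is also read as a description of the person: how much they trust the system, and how that trust responds to advice.

This reading requires the data to determine the model. Anonymous (2026) assume as much for a finite set of candidate dynamics, and also report an experiment in which different candidates can hardly be told apart. General theory appears to settle the matter. With finitely many trust levels, an ergodic full-rank transition matrix and distinct acceptance rates suffice (Alexandrovich et al., 2016). For continuous latent variables, the theorem of Hu & Schennach (2008) replaces full rank by completeness, and it underlies much later work on latent dynamics.

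However, the passage from rank to completeness is not valid. We show this for dynamic trust and then find conditions under which trust can be recovered. Our contributions are as follows:

- We prove that unidentified models are dense among positive smooth trust dynamics. They can be taken analytic and complete, and they remain unidentified under adaptive experiments and unbiased self-reports with unknown noise.
- We give a closed-form counterexample to the Hu–Schennach theorem, and two repairs for measurements that include the accept/reject response.
- We prove that one bit per interaction identifies continuous trust dynamics within a reversible class and within an inertial class. For uniformly mixing inertial dynamics, we determine the minimax rate.

## 2 RELATED WORK

**Learning Human Trust.** Chen et al. (2020) fit a parametric trust model and plan in the resulting POMDP. Anonymous (2026) derive an adherence-aware Bellman operator and bound its decision error under an identifiability assumption. Pulick et al. (2026) obtain identification rates when the engagement state is observed. We consider a hidden state with nonparametric dynamics.

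**Finite Latent States.** Kruskal's theorem (Kruskal, 1977) yields identification of finite mixtures and hidden Markov models (Allman et al., 2009; Alexandrovich et al., 2016). Zhang et al. (2026) study kernel recovery in finite POMDPs. Our examples need infinitely many states and do not affect these results.

**Continuous Latent States.** Hu & Schennach (2008) argue by operator diagonalization, allowing one of three measurements to be binary (see also Hu, 2017). Their approach has been applied to dynamic models (Hu & Shum, 2012), skill formation (Cunha et al., 2010) and earnings (Arellano et al., 2017). Gassiat et al. (2020) identify general-state hidden Markov models by a different route, which uses additive noise. For static acceptance probabilities, Tian et al. (2017) recover the mixing distribution from repeated coin flips through its moments. We adapt that method to a probability that changes between flips.

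## 3 PRELIMINARIES

### 3.1 Human-in-the-Loop Decision Process

We measure trust by the acceptance probability $\theta_t\in[0,1]$, which removes any freedom to relabel the latent state. Let $\mathcal U$ be a finite action set containing the fallback action $0$. At step $t$, the algorithm recommends $u^r_t\in\mathcal U$ and observes $o_t\sim\mathrm{Bernoulli}(\theta_t)$. A response is recorded for every recommendation, including $0$. The executed action is $u_t=u_t^r$ if $o_t=1$ and $u_t=0$ otherwise. Trust then moves according to $\theta_{t+1}\sim K_{u_t}(\theta_t,\cdot)$. The initial law $\mu$ is stationary for $K_0$.

The human may also give a self-report $s_t\in[-4,4]$ with unknown density $q(\cdot\mid\theta_t)$, independently of everything else given $\theta_t$. The report is *unbiased* if $\int s\,q(s\mid\theta)\,ds=\theta$.

For a model $M=(\mu,(K_u),q)$, the likelihood of a trajectory is a policy factor, free of $M$, times

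$$\int\mu(d\theta_1)\prod_{t=1}^{T}\theta_t^{o_t}(1-\theta_t)^{1-o_t}q(s_t\mid\theta_t)\prod_{t=1}^{T-1}K_{u_t}(\theta_t,d\theta_{t+1}).\tag{1}$$

Two models are *equivalent* if their observations have the same law under every adaptive policy. An observed finite environment state $x_t$ would only index the kernels by $(x,u)$ and add another factor free of $M$. Our negative results carry over unchanged, so we suppress it.

### 3.2 Completeness

A Markov kernel $P$ is *complete* if $\nu P=0$ implies $\nu=0$ for every finite signed measure $\nu$. This implies the usual injectivity on integrable functions.

**Definition 1.** A model is *fully complete* if $K_u(\theta,d\vartheta)=k_u(\theta,\vartheta)\mu(d\vartheta)$, the functions $k_u$ and $q$ are continuous and positive, and the following kernels are complete:

- **(C1)** every $K_u$, and the time reversal $K_0^*(\vartheta,d\theta)=k_0(\theta,\vartheta)\mu(d\theta)$;
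- **(C2)** the kernel from trust to the report, and its Bayes reversal;
- **(C3)** in the two-sided stationary fallback process, the kernels from $\theta_t$ to $(o_{t+1},o_{t+2},\dots)$ and to $(o_{t-1},o_{t-2},\dots)$.

Thus, within a fully complete model, neither a transition nor a measurement can merge two different trust distributions.

## 4 TWO TOOLS FOR CONTINUOUS TRUST

### 4.1 Matched Expansions

Suppose that $k_u(\theta,\vartheta)=\sum_{a,b}A^u_{ab}f_a(\theta)g_b(\vartheta)$ with $f_0=g_0=1$, and that the observation likelihood is a combination of functions $e(\theta)$. Given the coefficients, expression (1) depends only on the integrals

$$\int f_a\,g_b\,e\,d\mu.\tag{2}$$

Matching (2) across two models places finitely many linear constraints on each newly added function. In infinite dimensions, we can therefore choose a function almost freely in one model and solve for its partner in the other. Alternating between the models makes the families span densely in both. The procedure resembles the classical construction of Markushevich bases (see Hájek et al., 2008).

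### 4.2 Extrapolation to Lag Zero

Let $D$ denote multiplication by $\theta$, and let kernels act on functions. Responses at distinct times reveal quantities such as $\mu(DK_0^{i}D1)$ for $i\ge1$. The second moment of trust is the missing case $i=0$. It becomes observable if

$$Q_n(K_0)\longrightarrow I\quad\text{strongly, for known polynomials }Q_n\text{ with }Q_n(0)=0.\tag{3}$$

The same polynomials must work for every model under consideration. Completeness supplies no such common approximation.

## 5 THEORETICAL RESULTS

We first show that completeness fails, then give conditions for identification, and finally determine a rate. Proofs are in Appendix A.

### 5.1 Failure of Identification under Completeness

**Theorem 1 (Complete but equivalent models).** *Let $\mu$ be a probability measure on $[0,1]$ with infinite support, $r\ge0$ an integer, and $\delta>0$. Let $\bar k_u\in C^r([0,1]^2)$, $u\in\mathcal U$, be positive functions with*

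$$\int\bar k_u(\theta,\vartheta)\,\mu(d\vartheta)\equiv1,\qquad\int\bar k_0(\theta,\vartheta)\,\mu(d\theta)\equiv1.$$

*There is an integer $R$ with the following property. For every probability measure $\mu'$ on $[0,1]$ with infinite support and the same first $R$ moments as $\mu$, there are equivalent models $M$ and $M'$ such that:*

1. *their stationary trust distributions are $\mu$ and $\mu'$;*
2. *both are fully complete and have unbiased reports;*
3. *$k_u,k'_u,q,q'$ are real analytic, and $k_u,k'_u$ are within $\delta$ of $\bar k_u$ in $C^r$.*

*If every $\bar k_u\equiv1$, one can take $R=2$.*

There are always alternatives $\mu'\ne\mu$. For example, reweight $\mu$ by one plus a small multiple of its orthogonal polynomial of degree $R+1$.

The value $R=2$ is optimal, since $\mathbb E[o_t]$ and $\mathbb E[o_ts_t]$ give the first two moments. Hence, over fully complete models with unbiased reports and infinite support, the mean and variance are the only identified features of $\mu$. Even whether $\mu$ is discrete or has a density is not identified.

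Monotone dynamics do not help. Take $\mu$ uniform, $r=2$, $\delta$ small and $\bar k_u=1+(\theta-\frac12)(\vartheta-\frac12)$. Both models then satisfy $\partial_\theta\partial_\vartheta\log k_u>0$, so higher trust today means higher trust tomorrow in the likelihood-ratio order.

Equivalent models assign the same value to each policy when rewards depend only on the observed trajectory. This agrees with the remark of Anonymous (2026) that good decisions need not require parameter recovery. The models can disagree once the task changes. A protocol needing three acceptances at one trust level, for instance, succeeds with probability $\int\theta^3d\mu$.

### 5.2 Identification from Responses Alone

**Assumption 1 (Reversibility).** *$K_0$ is reversible with respect to $\mu$ and injective on $L^2(\mu)$. Moreover, $\mu K_u\le C\mu$ for all $u$ and some $C<\infty$.*

**Assumption 2 (Inertia).** *For some $\alpha>1/2$, $K_0(\theta,\{\theta\})\ge\alpha$ for all $\theta$.*

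**Theorem 2 (One bit per interaction suffices).** *Suppose that two models both satisfy Assumption 1, or both satisfy Assumption 2. If their accept/reject responses have the same law under every policy, then $\mu=\mu'$, and $K_u(\theta,\cdot)=K'_u(\theta,\cdot)$ for every $u$ and $\mu$-almost every $\theta>0$.*

The theorem needs no reports, smoothness or mixing. Reversibility and inertia are required only of the fallback kernel. The point $\theta=0$ is excluded because no advice is accepted there. The conditions on $K_0$ in Assumption 1 hold, for example, for a stationary Gaussian AR(1) process with nonzero coefficient, passed through any strictly increasing link.

### 5.3 The Rate of Recovery

For $1/2<\alpha\le\rho<1$, let $\mathcal C(\alpha,\rho)$ contain the stationary fallback chains with

$$K_0(\theta,\{\theta\})\ge\alpha,\qquad\|K_0(\theta,\cdot)-K_0(\vartheta,\cdot)\|_{\rm TV}\le\rho\quad\text{for all }\theta,\vartheta.$$

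Let $\Gamma$ be the law of $(\theta_1,\theta_2)$, which encodes both $\mu$ and $K_0$. Let $W_1$ denote the Wasserstein-1 distance.

**Theorem 3 (Minimax rate).** *There are $c,C>0$, depending only on $\alpha$ and $\rho$, such that for all large $T$,*

$$\frac{c}{\log T}\le\inf_{\hat\Gamma}\ \sup_{\mathcal C(\alpha,\rho)}\mathbb E\,W_1(\hat\Gamma,\Gamma)\le\frac{C}{\log T},$$

*where $\hat\Gamma$ ranges over estimators based on $T$ consecutive responses under fallback.*

The exponential rate available for a finite, identifiable candidate set thus becomes logarithmic in this nonparametric class.

## 6 AN EXPLICIT EXAMPLE

### 6.1 Two Humans with the Same Measurements

We now consider a single trust level, measured by one response $o$ and three reports $s_1,s_2,s_3$, all independent given $\theta$. Write $\theta=(1-\cos\omega)/2$ with $\omega\in[0,\pi]$. For $i=1,2,3$, let $n_{i1}<n_{i2}<\cdots$ enumerate

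$$\Lambda_i=\{n\in\mathbb N:\ 100^k\le n\le8\cdot100^k\text{ for some }k\ge1,\ k\equiv i\ (\mathrm{mod}\ 3)\}.$$

Let $P_j$ be the Legendre polynomials, so that $|P_j|\le1$ on $[-1,1]$. In model $\pm$, trust has Lebesgue density $1\pm\frac12\sin6\omega$ on $[0,1]$, and report $i$ has density

$$q_i^\pm(s\mid\theta)=\frac18\Big[1+\frac{3\theta s}{16}+\sum_{j\ge1}\frac{\cos(n_{ij}\omega)P_{2j}(s/4)\pm\sin(n_{ij}\omega)P_{2j+1}(s/4)}{n_{ij}^2}\Big].\tag{4}$$

**Proposition 1 (Explicit equivalence).** *In both models, each report is unbiased, has a continuous positive density, and satisfies (C2). The two models give the same law to $(o,s_1,s_2,s_3)$.*

### 6.2 Consequence for the Hu–Schennach Theorem

Theorem 1 of Hu & Schennach (2008) concerns observed $(y,x,z)$ and a continuous latent $x^*$. Write $L_{b\mid a}\varphi=\int f(b\mid a)\varphi(a)\,da$. Its hypotheses are:

1. the joint, marginal and conditional densities are bounded;
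2. $y$, $x$ and $z$ are independent given $x^*$;
3. $L_{x\mid x^*}$ and $L_{z\mid x}$ are injective on $L^1$, or on the bounded functions in $L^1$;
4. distinct values of $x^*$ give distinct conditional laws of $y$;
5. a known functional, such as the mean, maps $f_{x\mid x^*}(\cdot\mid x^*)$ to $x^*$.

Its conclusion is that the observed law determines $f_{y\mid x^*}$, $f_{x\mid x^*}$ and $f_{x^*\mid z}$.

**Corollary 1.** *Hypotheses 1–5, with the mean as the known functional, determine neither $f_{x\mid x^*}$ nor the law of $x^*$. This is so for binary $y$, and also for continuous $y$ with $L_{y\mid x^*}$ injective.*

The diagonalization argument considers $L_{x\mid x^*}\Delta_yL_{x\mid x^*}^{-1}$, where $\Delta_y$ multiplies by $f(y\mid x^*)$. The data give this operator only on the range of $L_{x\mid z}$. For invertible matrices that range is the whole space. In infinite dimensions it can be a proper subspace, and the operator need not be bounded. Two models can then extend it in different ways.

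### 6.3 Restoring Identification

**Proposition 2 (Two repairs).** *Consider two static models with the same law of $(o,s_1,s_2)$, where $o\sim\mathrm{Bernoulli}(\theta)$ and the three measurements are independent given $\theta$. Suppose that the kernel from $\theta$ to $s_2$ is complete in both. Then they give the same law to $(\theta,o,s_1,s_2)$ under either of the following conditions:*

*(a) in each model, $s_1$ and $s_2$ have the same conditional law given $\theta$;*

*(b) in one of the models, for every $n$ there is an integrable $\varphi_n(s_1)$ with $\mathbb E[\varphi_n(s_1)\mid\theta]=\theta^n$.*

Condition (a) amounts to administering the same questionnaire twice, independently. Condition (b) asks for bridge functions, in the spirit of Miao et al. (2018). They need to exist, but they need not be known.

## 7 CONCLUSION

Completeness does not identify continuous trust, even with adaptive experiments and unbiased self-reports of unknown noise. Within the reversible and inertial classes above, binary responses are enough.

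Theorem 1 gives a dense set of unidentified models. It does not show that every model, or a typical one, is unidentified. Likewise, applications of the Hu–Schennach theorem may remain valid under their additional structure, which must be checked case by case. Future work may determine whether total positivity of all orders, or additive Gaussian innovations, can replace reversibility.

## A PROOFS

### A.1 Extension Lemma

**Notation.** Fix $\mu,\mu'$ with infinite support. Write $\langle\varphi\rangle=\int\varphi\,d\mu$ and $\langle\varphi\rangle'=\int\varphi\,d\mu'$. Let $\pi_d$ be the orthonormal polynomial of degree $d$ for $\mu$.

A *system* consists of lists of polynomials $(f_a)_{a\le n}$, $(g_b)_{b\le n}$ and $(h_c)_{c\le m}$, with primed lists of the same lengths. On both sides, $f_0=g_0=h_0=1$ and $h_1=\theta$. Its *emission list* is

$$\mathcal E=(1,\ \theta,\ \theta^2,\ h_2,\ \theta h_2,\ \dots,\ h_m,\ \theta h_m).$$

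For $e\in\mathcal E$, let $e'$ be the corresponding primed entry. The system is *admissible* if:

- **(A1)** $\langle f_ag_be\rangle=\langle f'_ag'_be'\rangle'$ for all $a,b,e$;
- **(A2)** $\langle f_ag_b\rangle=\mathbf 1\{a=b\}$;
- **(A3)** the degrees of $f_a,g_a$ ($a\ge1$) and $h_c$ ($c\ge2$) are distinct elements of $\{4,4^2,4^3,\dots\}$, and each primed polynomial has the degree of its partner.

By uniqueness of base-4 expansions, each of the families

$$\{g_be\}_{b,e},\qquad\{f_ae\}_{a,e},\qquad\{\theta^if_ag_b\}_{i\in\{0,1\},a,b}\tag{5}$$

has pairwise distinct degrees and is therefore linearly independent. The same holds for the primed families.

**Lemma 1.** *Every finite admissible system with $n=N$ extends to an infinite admissible system in which each of the six lists spans a dense subspace of $C[0,1]$. Moreover, $\langle\theta f_n\rangle\ne0$ and $\langle\theta g_n\rangle\ne0$ for all $n>N$.*

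*Proof.* We use two operations, both available for either measure.

*Prescribing integrals.* For linearly independent polynomials $v_1,\dots,v_J$, some polynomial $\varphi$ has any prescribed values $\langle\varphi v_j\rangle$. Indeed, their Gram matrix is invertible because the support is infinite.

*Raising the degree.* Let $d$ be an unused power of 4 exceeding the degrees of $\varphi$ and all $v_j$. Adding a small nonzero multiple of $\pi_d$ gives $\varphi$ degree $d$ and leaves each $\langle\varphi v_j\rangle$ unchanged.

Fix a target polynomial $\tau$ and a tolerance $\epsilon>0$ in the supremum norm.

**Step 1: Approximating $\tau$ by the $h$-list.** Set $h=\tau$. By (5), choose $h'$ with

$$\langle h'\theta^if'_ag'_b\rangle'=\langle h\,\theta^if_ag_b\rangle\qquad(i=0,1;\ a,b\le n).$$

Raise both polynomials to a common degree, changing $h$ by less than $\epsilon$, and append them. The system remains admissible.

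**Step 2: Approximating $\tau$ by the $f$-list.** Let $v=\theta-\sum_{a\le n}\langle\theta f_a\rangle g_a$. No combination of the $g_a$ has degree one, so $v\neq0$. Choose a polynomial $\varphi$ within $\epsilon/2$ of $\tau$ with $\langle\varphi v\rangle\ne0$, and set

$$f=\varphi-\sum_{a\le n}\langle\varphi g_a\rangle f_a.$$

Then $\langle fg_b\rangle=0$ for $b\le n$, and $\langle\theta f\rangle=\langle\varphi v\rangle\ne0$. By (5), choose $f'$ with $\langle f'g'_be'\rangle'=\langle fg_be\rangle$ for all $b\le n$ and $e\in\mathcal E$. Raise both to a common degree, changing $f$ by less than $\epsilon/2$, and call the results $f_{n+1},f'_{n+1}$. Now $\tau$ is within $\epsilon$ of the span of $f_0,\dots,f_{n+1}$.

The enlarged family $\{f_ae\}_{a\le n+1,e}$ still has distinct degrees. Choose $g_{n+1}$ with

$$\langle g_{n+1}f_ae\rangle=\begin{cases}1,&(a,e)=(n+1,1)\text{ or }(0,\theta),\\0,&\text{otherwise.}\end{cases}$$

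Choose $g'_{n+1}$ with the same primed integrals, and raise both to a common degree. Then (A1)–(A3) hold and $\langle\theta g_{n+1}\rangle=1$.

**Step 3: Iteration.** Admissibility and the nonvanishing conditions are symmetric in $f$ and $g$. By (A1), they are also symmetric in the primed and unprimed sides. Steps 1 and 2 therefore apply to all six lists. Run through the countably many choices of a list, a monomial $\tau$ and a tolerance $1/j$. The Weierstrass theorem gives density. □

### A.2 Theorem 1

*Proof.* We may assume $\delta<\min_u\min\bar k_u$.

**Step 1: A finite initial system.** Approximate each $\bar k_u$ in $C^r$ by a polynomial $p$, and replace $p$ by $p+1-\int p\,\mu(d\vartheta)$. For $u=0$, apply the same correction in the other variable as well. These corrections are continuous in $C^r$ and fix $\bar k_u$. Hence, for some $N$, each $\bar k_u$ is within $\delta/4$ of

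$$1+\sum_{a=0}^N\sum_{b=1}^NA^u_{ab}\,\pi_a(\theta)\pi_b(\vartheta),\qquad A^0_{0b}=0.\tag{6}$$

Let $B_u=(A^u_{ab})_{1\le a,b\le N}$. Perturb these blocks so that each is invertible and the first coordinate vector is cyclic for both $B_0$ and $B_0^\top$. Each requirement is the nonvanishing of a polynomial in the entries, and a cyclic permutation matrix meets them all. An arbitrarily small perturbation therefore suffices.

For $1\le a\le N$, obtain $f_a$ and $g_a$ from $\pi_a$ by adding small nonzero multiples of orthonormal polynomials whose degrees are distinct powers of 4 above $N$. Choose the perturbations so that (6), with $f_a(\theta)g_b(\vartheta)$ in place of $\pi_a(\theta)\pi_b(\vartheta)$, is within $\delta/2$ of $\bar k_u$. Take $m=1$ and use the same polynomials on the primed side.

Conditions (A2) and (A3) hold. Condition (A1) holds whenever $\mu'$ matches the first

$$R=\max_a\deg f_a+\max_b\deg g_b+2$$

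moments of $\mu$. If every $\bar k_u\equiv1$, take $N=0$, which gives $R=2$.

**Step 2: The models.** Given such a $\mu'$, extend the system by Lemma 1. Define

$$k_u(\theta,\vartheta)=1+\sum_{a=0}^N\sum_{b=1}^NA^u_{ab}f_a(\theta)g_b(\vartheta)+\sum_{n>N}\varepsilon_nf_n(\theta)g_n(\vartheta),$$

$$q(s\mid\theta)=\frac18\Big[1+\frac{3\theta s}{16}+\sum_{c\ge2}\eta_ch_c(\theta)P_c(s/4)\Big].$$

Define $k'_u,q'$ with the primed polynomials and the same coefficients.

Take the $\varepsilon_n$ positive, strictly decreasing to zero, and different from the eigenvalues of $B_0$. Take $\eta_c>0$. Let both sequences decrease so fast that, on both sides:

- the series converge absolutely and locally uniformly on $\mathbb C^2$;
- the $\varepsilon$-series has $C^r$ norm below $\delta/2$, and the $\eta$-series is smaller than $1/8$ in absolute value on $[0,1]\times[-4,4]$;
- $\sum_{j>c}\eta_j\|h_j\|_\infty\le d_c/c$ for each $c\ge1$.

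Here $d_c>0$ is the least $L^2(\mu)$ distance from one of $h_0,\dots,h_c$ to the span of the others, with $\mu'$ used on the primed side. These requirements can be met by finitely many positive upper bounds on each coefficient.

The resulting functions are positive and analytic, and the transition densities are within $\delta$ of $\bar k_u$. By (A1) and (A2), the polynomials $f_a,g_a$ with $a\ge1$ have mean zero on both sides. Hence the kernels are Markov, and $\mu,\mu'$ are stationary for $K_0,K_0'$. For $c\ge2$, $P_c$ is orthogonal to constants and linear functions. So $q$ and $q'$ are densities with mean $\theta$.

**Step 3: Equivalence.** For fixed $(o,s)$, the function $\theta^o(1-\theta)^{1-o}q(s\mid\theta)$ is an absolutely and uniformly convergent combination of entries of $\mathcal E$. Its coefficients are the same in both models. Expand every factor of (1). Each term is a common coefficient times one integral $\langle g_b\,e\,f_a\rangle$ for each time step, with $b=0$ at the first step and $a=0$ at the last. By (A1), expression (1) is the same for $M$ and $M'$.

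It remains to check completeness. We treat $M$, as the argument for $M'$ is identical.

**Step 4: Condition (C1).** Suppose that $\nu K_u=0$. Integrating $f_0$ against $\nu K_u$ gives $\nu(1)=0$. Integrating $f_n$ with $n>N$ gives $\varepsilon_n\nu(f_n)=0$. Integrating $f_1,\dots,f_N$ gives $(\nu(f_1),\dots,\nu(f_N))B_u=0$. Thus $\nu$ annihilates every $f_a$, and $\nu=0$ by density. Exchanging $f$ and $g$ handles $K_0^*$.

**Step 5: Condition (C2).** If $\int q(\cdot\mid\theta)\nu(d\theta)=0$, Legendre orthogonality gives $\nu(h_c)=0$ for all $c$. Hence $\nu=0$.

Suppose next that the Bayes reversal annihilates a signed measure on $[-4,4]$. Dividing it by the positive marginal density of $s$ gives a finite signed measure $\zeta$ with

$$0=8\int q(s\mid\theta)\,\zeta(ds)=\sum_{c\ge0}\beta_ch_c(\theta)\quad\text{in }L^2(\mu).$$

Each $\beta_c$ is a nonzero multiple of $\int P_c(s/4)\,\zeta(ds)$, and $|\beta_c|\le\eta_c\|\zeta\|$ for $c\ge2$. For fixed $i$ and every $c\ge\max(i,1)$,

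$$|\beta_i|\,d_c\le\Big\|\sum_{j\le c}\beta_jh_j\Big\|_{L^2(\mu)}=\Big\|\sum_{j>c}\beta_jh_j\Big\|_{L^2(\mu)}\le\frac{\|\zeta\|\,d_c}{c}.$$

Letting $c\to\infty$ gives $\beta_i=0$. Thus $\zeta$ annihilates all polynomials and vanishes.

**Step 6: Condition (C3).** Suppose that $\nu$ induces the zero measure on future responses. Then $\nu(1)=0$ and $\nu(K_0^t\theta)=0$ for all $t\ge1$. Put

$$v=(\nu(f_a))_{a=1}^N,\qquad\gamma=(\langle\theta g_b\rangle)_{b=1}^N,\qquad c_n=\langle\theta g_n\rangle\,\nu(f_n).$$

If $N\ge1$, then $\gamma$ is a nonzero multiple of the first coordinate vector. If $N=0$, the matrix terms below are absent. Biorthogonality gives

$$v^\top B_0^t\gamma+\sum_{n>N}c_n\varepsilon_n^t=0\qquad(t\ge1),$$

where $\sum_n|c_n|\varepsilon_n<\infty$. Multiplying by $z^{-t}$ and summing yields, for large $|z|$,

$$v^\top B_0(zI-B_0)^{-1}\gamma+\sum_{n>N}\frac{c_n\varepsilon_n}{z-\varepsilon_n}=0.$$

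The left side is meromorphic on $\mathbb C\setminus\{0\}$, so it vanishes identically. Its residue at $\varepsilon_n$ is $c_n\varepsilon_n$, whence $\nu(f_n)=0$ for $n>N$. Then $v^\top B_0^t\gamma=0$ for all $t\ge1$, and cyclicity and invertibility give $v=0$. Therefore $\nu=0$. For past responses, use $K_0^*$ and $B_0^\top$ and exchange $f$ with $g$. □

### A.3 Theorem 2

*Proof.* Write $K=K_0$.

Under Assumption 1, work on $L^2(\mu)$ and set $Q_n=I-(I-K^2)^n$. Since $K$ is an injective self-adjoint contraction, the spectral theorem gives $\|Q_n\|\le1$ and $Q_n\to I$ strongly. Each $K_u$ is bounded, because $\int|K_u\varphi|^2d\mu\le\int\varphi^2\,d(\mu K_u)\le C\int\varphi^2d\mu$.

Under Assumption 2, work on bounded measurable functions and set $Q_n=I-(I-K)^n$. Here $\|I-K\|\le2(1-\alpha)<1$, so $Q_n\to I$ in norm.

In either case, (3) holds with the same polynomials for both models. Products of uniformly bounded, strongly convergent operators converge strongly. Hence, for $j,l\ge0$,

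$$\iint\theta^{j+1}\vartheta^l\,\mu(d\theta)K_u(\theta,d\vartheta)=\lim_{n\to\infty}\mu\big((DQ_n)^j\,DK_u\,(DQ_n)^l\,1\big).\tag{7}$$

For fixed $n$, the expression under the limit is a model-independent combination of terms

$$\mu\big(DK^{i_1}\cdots DK^{i_j}\;DK_u\;DK^{i_{j+1}}\cdots DK^{i_{j+l}}\,1\big),\qquad i_1,\dots,i_{j+l}\ge1.\tag{8}$$

Each term is the probability of acceptance at $j+l+1$ specified distinct times, under the policy that recommends $u$ at the $(j+1)$-th of these times and $0$ at all other times. The two models therefore agree on (8), and hence on (7).

Finite measures on $[0,1]$ and $[0,1]^2$ are determined by their moments. Taking $l=0$ gives $\mu=\mu'$. The general case shows that the measures $\theta\,\mu(d\theta)K_u(\theta,d\vartheta)$ agree, which proves the claim. □

### A.4 Theorem 3

We use the theorems of Jackson and Bernstein (DeVore & Lorentz, 1993), the first in tensor-product form.

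- Every 1-Lipschitz function on $[0,1]^2$ vanishing at the origin is within $C/m$ of a polynomial of degree at most $m$ in each variable. Expanding this bounded polynomial in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^m$.
- The uniform distance on $[0,1]$ from $|\theta-\frac12|$ to polynomials of degree at most $m$ is at least $c/m$.

*Proof.* Constants below depend only on $\alpha$ and $\rho$.

**Step 1: Estimating moments.** Let $K=K_0$, $n=\lfloor(\log T)/10\rfloor$ and $1\le m\le n$. We estimate $\Gamma_{jl}=\mu(D^jKD^l1)$ for $0\le j,l\le m$. Since $\Gamma_{00}=1$ and $\Gamma_{0l}=\Gamma_{l0}$, assume $j\ge1$.

Fix $\lambda>1$ with $2(1-\alpha)\lambda<1$. For $|z|\le\lambda$, define

$$Q(z)=\sum_{i\ge0}z^iK(I-K)^i,\qquad F(z)=\mu\big((DQ(z))^{j-1}DK\,(DQ(z))^l\,1\big).$$

Then $Q(1)=I$, $F(1)=\Gamma_{jl}$ and $|F(z)|\le C^m$. By Cauchy's estimate, the degree-$n$ Taylor polynomial of $F$, evaluated at $1$, is within $C^m\lambda^{-n}$ of $\Gamma_{jl}$.

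This value is a sum over at most $2^{n+2m}$ multi-indices. After expanding the powers of $I-K$, each summand is a combination of probabilities of the form (8), with $u=0$ and absolute coefficient sum at most $2^n$. Each probability concerns a window of at most $n+2m+1$ responses.

Estimate these probabilities by sliding-window frequencies. Indicators of windows separated by $g$ steps have covariance at most $\rho^g$ in absolute value, so each frequency has variance at most $Cn/T$. The resulting estimate satisfies

$$\mathbb E|\hat\Gamma_{jl}-\Gamma_{jl}|\le C^m\lambda^{-n}+C\,4^{n+m}\sqrt{n/T}\le C^mT^{-c_1}$$

for some $c_1>0$.

**Step 2: Upper bound.** Let $\hat\Gamma$ be a probability measure on $[0,1]^2$ whose moments are closest to these estimates in the maximum norm. Its largest moment error is at most twice that of the estimates. Kantorovich duality and Jackson's theorem give

$$\mathbb E\,W_1(\hat\Gamma,\Gamma)\le C/m+C^mT^{-c_1}.$$

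Take $m=\lfloor c_2\log T\rfloor$ with $c_2$ small.

**Step 3: Lower bound.** Now let $m=\lceil\log(2T)/\log(1/\alpha)\rceil$. By Bernstein's theorem and Hahn–Banach duality, some signed measure of norm one annihilates polynomials of degree at most $m$ and gives $|\theta-\frac12|$ integral at least $c/m$. Twice its positive and negative parts are probability measures $\mu_+,\mu_-$. They share $m$ moments and satisfy $W_1(\mu_+,\mu_-)\ge c/m$.

Consider $K_\pm(\theta,\cdot)=\alpha\delta_\theta+(1-\alpha)\mu_\pm$. Both chains belong to $\mathcal C(\alpha,\rho)$. Give them the same refresh times. Conditionally on these times, the runs between refreshes are independent, and the responses in a run of length at most $m$ have the same law in both chains. A longer run occurs with probability at most $T\alpha^m\le1/2$.

The response laws are thus within total variation $1/2$, while $W_1(\Gamma_+,\Gamma_-)\ge c/m$. By the triangle inequality, the two risks of any estimator sum to at least $c/(2m)$. □

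### A.5 Proposition 1 and Corollary 1

We first prove an elementary gap lemma of a classical type (Levinson, 1940).

**Lemma 2.** *Let $\nu$ be a finite signed measure on a closed interval of length $\pi$. Suppose that for infinitely many $N$, $\int e^{in\omega}\nu(d\omega)=0$ for all integers $n$ with $N\le|n|\le8N$. Then $\nu=0$.*

*Proof.* Let $\omega_0$ be the midpoint and $F(z)=\int e^{iz(\omega-\omega_0)}\nu(d\omega)$. This function is entire, and $|F(z)|\le\|\nu\|e^{\pi|\operatorname{Im}z|/2}$. If $F\not\equiv0$, Jensen's formula on the circle of radius $8N$ gives

$$\sum_{F(z)=0,\ 0<|z|<8N}\log\frac{8N}{|z|}\le8N+O(1).$$

For infinitely many $N$, the left side is at least

$$2\int_N^{8N}\log(8N/x)\,dx=2(7-\log8)N>9N.$$

This is a contradiction. So $F\equiv0$ and $\nu=0$. □

*Proof of Proposition 1.* The series in (4) converges absolutely and uniformly, and is bounded by $2\sum_{n\ge100}n^{-2}<0.03$. Also $|3\theta s/16|\le3/4$, so the densities are continuous and positive. Legendre orthogonality gives total mass one and mean $\theta$. Since $d\theta=\frac12\sin\omega\,d\omega$, both trust densities integrate to one.

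**Equality of the observed laws.** Fix $(o,s_1,s_2,s_3)$. Let $\Phi(\omega)=\theta^o(1-\theta)^{1-o}\prod_iq_i^+(s_i\mid\theta)$, extended by the same formulas to $\omega\in[-\pi,\pi]$. The corresponding product in model $-$ is $\Phi(-\omega)$. Substituting $\omega\mapsto-\omega$ in that model shows that the two observed densities differ by

$$\int_{-\pi}^{\pi}\Phi(\omega)\big(1+\tfrac12\sin6\omega\big)\tfrac12\sin\omega\,d\omega=\int_{-\pi}^{\pi}\Phi(\omega)\big(\tfrac12\sin\omega+\tfrac18\cos5\omega-\tfrac18\cos7\omega\big)\,d\omega.\tag{9}$$

Expand $\Phi$. The terms that use no frequency from any $\Lambda_i$ form a polynomial of degree at most 4 in $\cos\omega$, which contributes zero to (9).

In any other term, the largest frequency used lies in some block $k\ge1$. At most two further frequencies come from lower blocks, and the remaining factors have total degree at most 3. All frequencies of such a term have modulus at least $100^k-16\cdot100^{k-1}-3\ge81$, so it too contributes zero. Hence (9) vanishes.

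**Completeness.** Suppose that $\int q_i^\pm(\cdot\mid\theta)\nu(d\theta)=0$. Taking Legendre coefficients shows that $\nu$, viewed on $[0,\pi]$, annihilates $\cos n\omega$ and $\sin n\omega$ for all $n\in\Lambda_i$. Lemma 2 gives $\nu=0$.

For the Bayes reversal, as in Step 5 of Appendix A.2, let $\zeta$ be a finite signed measure such that $G(\omega)=\int q_i^\pm(s\mid\theta)\,\zeta(ds)$ vanishes on $[0,\pi]$. Formula (4) extends $G$ to an absolutely convergent Fourier series on $[-\pi,\pi]$, with frequencies in $\{0,\pm1\}\cup\pm\Lambda_i$. The measure $G\,d\omega$ is supported on $[-\pi,0]$, and its Fourier coefficients vanish on $\pm\Lambda_{i'}$ for $i'\ne i$. By Lemma 2, $G\equiv0$. Reading off its coefficients, $\zeta$ annihilates every $P_j(s/4)$, so $\zeta=0$. □

*Proof of Corollary 1.* In the two models of Proposition 1, take $x^*=\theta$, $x=s_1$, $z=s_2$, and either $y=o$ or $y=s_3$.

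The trust and report densities are bounded above and away from zero on compact intervals, which gives hypothesis 1. Hypotheses 2 and 5 hold by construction. The operators $L_{x\mid x^*}$ and $L_{z\mid x}=L_{z\mid x^*}L_{x^*\mid x}$ are injective on $L^1$ by (C2), which gives hypothesis 3. Hypothesis 4 holds because $\mathbb E[y\mid\theta]=\theta$. When $y=s_3$, the operator $L_{y\mid x^*}$ is injective as well.

The observed laws agree, but $q_1^+\ne q_1^-$ and the two trust densities differ. □

### A.6 Proposition 2

*Proof.* **Part (a).** For bounded $\varphi$, let $S\varphi(\theta)=\mathbb E[\varphi(s_1)\mid\theta]$, and define $S'$ in the second model. By completeness, their ranges are dense in $L^2(\mu)$ and $L^2(\mu')$. The quantities

$$\langle S\varphi\cdot S\psi\rangle=\mathbb E[\varphi(s_1)\psi(s_2)],\qquad\langle\theta\,S\varphi\cdot S\psi\rangle=\mathbb E[o\,\varphi(s_1)\psi(s_2)]$$

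are the same in both models. By the first, $S\varphi\mapsto S'\varphi$ extends to a unitary map $U$ with $U1=1$. By the second and boundedness of $D$, $UD=DU$. Hence $U\theta^n=\theta^n$ and $\langle\theta^n\rangle=\langle\theta^n\rangle'$ for all $n$. It follows that $\mu=\mu'$, $U=I$ and $S=S'$.

**Part (b).** Let the first model have the bridge functions, with $\varphi_0=1$. Set $v_n(\theta)=\mathbb E'[\varphi_n(s_1)\mid\theta]$, which lies in $L^1(\mu')$. For bounded $\psi$,

$$\mathbb E\big[\big(\varphi_{n+1}(s_1)-o\,\varphi_n(s_1)\big)\psi(s_2)\big]=0$$

in the first model, and hence in the second. Completeness there gives $v_{n+1}=\theta v_n$, so $v_n=\theta^n$.

Thus $\mathbb E[\theta^n\psi(s_2)]=\mathbb E[\varphi_n(s_1)\psi(s_2)]$ in both models, and they share the law of $(\theta,s_2)$. For bounded $\varphi$, the kernel from $\theta$ to $s_2$ then annihilates $(S\varphi-S'\varphi)\mu$, so $S\varphi=S'\varphi$. Conditional independence determines the joint law. □
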